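# DitherTrunc: Perfectly Private One-Opening Truncation of Shamir Shares with Order-Optimal Keys over Large Fields

Claude

*Autonomous unpublished manuscript*

***Abstract*—Private training over a finite field must rescale every gradient, and the rounding errors become part of the model. DeepPrivate promises unbiased rounding and a final model that is independent of the workers' messages. We show that its truncation step breaks the second promise, and we determine the cost of keeping both. Consider workers who divide a Shamir-shared integer by $\Delta=2^f$, using keys from a trusted initializer and opening one masked value, without raising the sharing degree. For $2\le k\le f$, our protocol DitherTrunc is unbiased and perfectly private, has error below $k/2$, and uses at most $4k\Delta^{1/k}$ field elements per key. Exact stochastic rounding thus needs $O(\sqrt\Delta)$ elements instead of a table of size $\Delta$. For input ranges of at least $\pm(k+1)\Delta$, we prove a matching $\Omega(k\Delta^{1/k})$ lower bound. It holds for linear protocols over every admissible prime field, and for arbitrary keys and local computation over sufficiently large prime fields. For linear protocols that perform exact stochastic rounding with statistical leakage $\varepsilon\le 1/8$, the optimum is $\Theta(\sqrt{\min(\Delta,1/\varepsilon)})$.**

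## I. Introduction

Secret sharing works over finite fields, whereas gradient descent needs small real step sizes. Private training protocols bridge this gap by *truncation*: the workers replace a shared integer $x$ by a shared integer $y\approx x/\Delta$. Truncation is applied to every weight in every iteration, so it should use as little interaction as possible. What it must hide depends on the application.

1. **Data privacy.** If only the training set is confidential, the messages must be independent of the input $x$.
2. **Data and model privacy.** If the model is also confidential, the messages must in addition be independent of the output $y$, including the direction in which it was rounded.

DeepPrivate, by Relan, Jiang, Li, Raynor and Kannan [1], extends COPML [2] to neural networks in the second setting. Its Theorem 1 gives unbiased updates, and its Theorem 3 asserts that the final weights are exactly independent of the messages of any $T$ workers. Both rely on the truncation of Catrina and Saxena [3], which opens a single masked value. That value, however, reveals the coin used for rounding [4].

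To our knowledge, existing ways to hide the coin need more interaction, a computational assumption, or a shared table with $\Theta(\Delta)$ entries. A table is exponential in the number of discarded bits, which is large for DeepPrivate's degree-9 gradients. We ask how far the table can be shrunk with one opening and information-theoretic privacy. In the model of Section II, our results are as follows.

- **A gap in DeepPrivate.** Its model-privacy identity fails under every prior for which the last update involves rounding (Proposition 1).
- **A protocol.** DitherTrunc is unbiased and perfectly private, with error below $k/2$ and at most $4k\Delta^{1/k}$ shared pads (Theorems 1 and 2). For $k=2$ it has the same output law as [3]. For $k=\log_2\Delta$ it uses $O(\log\Delta)$ pads.
- **Matching lower bounds.** This count is optimal up to an absolute constant among linear protocols (Theorem 3). Over sufficiently large fields it is optimal among all one-opening protocols (Theorem 4).
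- **The price of small leakage.** For linear protocols with exact stochastic rounding, we find the optimal order for every leakage $\varepsilon\le1/8$ (Theorem 5).

### Related works

Li et al. [4] observed that common probabilistic truncations fail standard simulation security, because the same randomness masks the input and rounds it. Proposition 1 applies their observation to [1]. Santos et al. [5] respond by changing the ideal functionality, which does not give the independence asserted in [1]. See [6] for a survey.

Opening a masked input and then evaluating keys locally is the approach of one-time truth tables [7] and of function secret sharing (FSS) [8]. With pseudorandom generators, FSS gives short keys for fixed-point gates [9] and stochastic truncation [10]. A secure comparison also removes the leak, at the cost of further interaction. For example, TAU [11] truncates exactly by opening a second value. Information-theoretic FSS has short keys when sufficiently many more parties reconstruct than collude [12]. Here the output must be a degree-$T$ sharing, so $T+1$ workers already determine it.

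We borrow four ideas. Sums of uniform dithers are classical in quantization [13]. Our treatment of wrap-around adapts the top-bit method of [14]. Bounding rank after applying a polynomial entrywise is standard [15]. The nearest-point count in Appendix C is modeled on the discrete Alexandrov–Bakelman–Pucci argument [16]. As far as we know, the digit tables of Section III-B and the resulting tight bounds are new.

## II. Secure Truncation in Distributed Training

### A. System and Threat Models

As in [1], there are $N$ honest-but-curious workers, of whom up to $T$ collude, where $1\le T<N$. A Trusted Initializer (TI) supplies randomness that does not depend on the input. We write $S[x]$ for a Shamir polynomial of degree at most $T$ with secret $x$, and $S_i[x]$ for the share of worker $i$. The field is $\mathbb F_p$, with $p>N$ prime. Throughout,

$$\Delta=2^f,\qquad 2\le k\le f,\qquad (k+1)\Delta\le B<p/4, \tag{1}$$

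where $f$, $k$ and $B$ are integers. The input is a uniformly random sharing of an integer $x\in I=\{-B,\dots,B\}$.

A *one-opening protocol* has three steps.

1. The TI samples a mask $r$, a sharing $S[r]$, and finite-valued keys $\kappa_1,\dots,\kappa_N$, with any joint distribution. The key $\kappa_i$ includes $S_i[r]$ and any coins that worker $i$ uses.
2. The workers broadcast $S_i[x]+S_i[r]$. This opens the polynomial $S[x]+S[r]$, whose constant term is $c=x+r \bmod p$.
3. Each worker outputs any function of its key and the opened polynomial. The outputs must form a sharing of degree at most $T$. We read its secret $y$ as an integer in $(-p/2,p/2)$.

Let $\mu_x$ be the law of $y$ on input $x$. The protocol has *error below $k/2$* if $|y-x/\Delta|<k/2$ always. It is *unbiased* if $\mathbb E[y]=x/\Delta$. The only unbiased law with error below $1$ is *exact stochastic rounding*, which is supported on $\lfloor x/\Delta\rfloor$ and $\lceil x/\Delta\rceil$. A key with $M$ possible values has *size* $\log_pM$.

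A protocol is *linear with $n$ pads* if the keys are fresh Shamir shares of field elements $\rho_1=r,\rho_2,\dots,\rho_n$, and the workers compute shares of

$$y=a_0(\omega,c)+\sum_{j=1}^n a_j(\omega,c)\,\rho_j. \tag{2}$$

Here $\omega$ is an optional public string from the TI, which is not counted in $n$. The joint law of $\omega$ and the pads is arbitrary, and so are the functions $a_j$.

### B. Privacy Requirements

The *view* of a coalition consists of its keys and the opened polynomial, and includes $\omega$ if present. These determine its input and output shares. A protocol is *perfectly private* if, for every coalition of at most $T$ workers:

1) the law of the view does not depend on $x$;
2) for every $x$, the view is independent of $y$.

These are identities (31) and (30) of [1], applied to a single truncation and required for every prior on its input.

A linear protocol has *leakage at most $\varepsilon$* if there is a law $\pi$ such that, for every $x$, the law of $((\omega,c),y)$ is within total variation distance $\varepsilon$ of $\pi\times\mu_x$. The rest of the view of a linear protocol is uniform and independent of these variables.

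### C. The Truncation in DeepPrivate

The protocol of [3] reveals $c'=(x+r')\bmod\Delta$, where $r'$ is fresh and uniform on $\{0,\dots,\Delta-1\}$. Its output is

$$y=\left\lfloor\frac{x+r'}{\Delta}\right\rfloor=\left\lfloor\frac x\Delta\right\rfloor+\mathbf 1[c'<x\bmod\Delta]. \tag{3}$$

**Proposition 1.** *Run DeepPrivate with this truncation and without overflow, under any prior on the data and initial weights. Let $w$ be an entry of the final weights, and let $x$ be the value truncated in its last update. Then*

$$\mathbb E[w\mid c'=\Delta-1]-\mathbb E[w\mid c'=0]=\mathbf P(\Delta\nmid x).$$

*Whenever the right side is positive, identity (30) of [1] fails for a single worker.*

*Proof.* Write $w=w_{\rm old}-y$. Since $r'$ is fresh, $c'$ is uniform and independent of $(x,w_{\rm old})$. The indicator in (3) equals $0$ when $c'=\Delta-1$, and equals $\mathbf 1[\Delta\nmid x]$ when $c'=0$. □

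This gap does not shrink with the field size or the security parameter. What leaks is the rounding noise in the model. The proposition is not an attack on the training data.

## III. Building Blocks and Notation

The protocol combines a rounding law with a compact way of sampling it. Both lemmas below are proved in Appendix A.

### A. Dithered Rounding

Let $U_1,\dots,U_{k-1}$ be independent and uniform on $\{0,\dots,\Delta-1\}$. Let $o$ equal $(k-2)(\Delta-1)/2$, rounded by an independent fair coin if this is not an integer. Define

$$D_k(x)=\left\lfloor\frac{x-o+U_1+\dots+U_{k-1}}{\Delta}\right\rfloor. \tag{4}$$

**Lemma 1.** *$D_k(x)$ has mean $x/\Delta$ and variance at most $\max(k,3)/12$, and $|D_k(x)-x/\Delta|<k/2$.*

### B. Digit Tables

Write $\Delta=b_1\cdots b_k$, where the $b_j$ are powers of two whose exponents differ by at most one. Then $2\le b_j<2\Delta^{1/k}$. Let $\Delta_j=b_1\cdots b_j$ and $\Delta_0=1$. The $j$th digit of an integer $c$ is $c_j=\lfloor c/\Delta_{j-1}\rfloor\bmod b_j$.

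A lookup table for rounding is large because carries couple the digits. We only need the right output *distribution* at each $c$, and this allows the digits to be separated. If $u$ is uniform on $\{0,\dots,b-1\}$ and $\delta\in\{0,1\}$ is fixed, then

$$u+\delta\ \overset{d}{=}\ u+b\,\delta\,\mathbf 1[u=0]. \tag{5}$$

Indeed, for $\delta=1$ both sides are uniform on $\{1,\dots,b\}$. On the right, the carry $\delta$ contributes a multiple of $b$, so it passes through division by $b$ without affecting the current digit.

For an integer $t$, the procedure $\mathrm{Tables}(t)$ sets $a=t$ and performs the following steps for $j=1,\dots,k$.

1. Draw fresh $u_1,\dots,u_{k-1}$ uniformly from $\{0,\dots,b_j-1\}$.
2. For each $i<j$, replace the table $\tau_i$ by $\mathbf 1[u_i=0]\,\tau_i$.
3. Write $a+u_1+\dots+u_{k-1}=b_ja'+z$ with $0\le z<b_j$. Set $\tau_j(d)=\mathbf 1[d+z\ge b_j]$ for $0\le d<b_j$, and replace $a$ by $a'$.

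It returns $(a,\tau_1,\dots,\tau_k)$. Note that $\tau_j(0)=0$ for every $j$.

**Lemma 2.** *For all fixed integers $t$ and $c$, the output of $\mathrm{Tables}(t)$ satisfies*

$$\left\lfloor\frac c\Delta\right\rfloor+a+\sum_{j=1}^k\tau_j(c_j)\ \overset d=\ \left\lfloor\frac{c+t+U_1+\dots+U_{k-1}}\Delta\right\rfloor .$$

## IV. DitherTrunc Protocol

### A. Pad Generation

Represent $c$ in $\{0,\dots,p-1\}$. Split this set into $H_0=\{0,\dots,(p-1)/2\}$ and its complement $H_1$.

The TI draws $r$ uniformly. Fix $e\in\{0,1\}$, and consider the inputs $x\in I$ whose opening $c$ lies in $H_e$. The integer $x-c$ is the same for all of them, because any two such values are congruent modulo $p$ and differ by at most $2B+(p-1)/2<p$. Call this integer $t_e$, and set $t_e=0$ if there is no such input.

The TI draws $o$ and computes $(a^e,\tau^e_1,\dots,\tau^e_k)=\mathrm{Tables}(t_e-o)$ for $e=0,1$. It distributes independent Shamir sharings of $r$, of $a^0$ and $a^1$, and of each entry $\tau_j^e(d)$ with $d\ge1$.

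### B. Opening and Local Computation

The workers open $c$ and find the half $H_e$ that contains it. With $S_i[\tau_j^e(0)]=0$, worker $i$ outputs

$$S_i[y]=\lfloor c/\Delta\rfloor+S_i[a^e]+\sum_{j=1}^kS_i[\tau^e_j(c_j)]. \tag{6}$$

This takes $k$ table lookups and $k+1$ additions.

### C. Model Update

In DeepPrivate, the workers run the protocol in parallel on all gradient entries, with independent pads. They subtract the results from their shares of the weights. The Lagrange encoding and its recovery threshold are unchanged.

## V. Correctness and Privacy Guarantees

We first state correctness, which is proved in Appendix A.

**Theorem 1.** *Under (1), DitherTrunc is a linear one-opening protocol with*

$$n=3+2\sum_{j=1}^k(b_j-1)\le4k\Delta^{1/k}$$

*pads. For every $x\in I$, and conditionally on every value of $r$, its output has the law of $D_k(x)$. It is therefore unbiased, with error below $k/2$ and variance at most $\max(k,3)/12$.*

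Suppose that the gradient entries of an $h\times d$ weight matrix lie in $I$. Then the noise condition of [1, Theorem 1] holds with $\sigma^2=hd\max(k,3)/12$, when weights are measured in quantization steps.

**Theorem 2.** *DitherTrunc is perfectly private. More precisely, fix any input sharing $S[x]$ and any coalition of at most $T$ workers. The opened polynomial and the coalition's shares of the pads other than $r$ are jointly uniform and independent of $y$.*

*Proof.* The polynomial $S[r]$ is uniform, so the opened polynomial is uniform. Conditioning on it fixes $r$ and reveals nothing about $o$ or the coins of $\mathrm{Tables}$. By Theorem 1, $y$ still has the law of $D_k(x)$. By Shamir privacy, the coalition's shares of the other pads are uniform and independent of $S[r]$ and all pad values. Finally, its shares of $r$ are determined by the opened polynomial and its input shares. For a random input sharing, those input shares are uniform for every $x$. □

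Appendix B of [1] omits the truncation messages from its analysis. Theorem 2 supplies the independence needed for that step. We do not re-examine the rest of that analysis.

## VI. Complexity Analysis

### A. Linear Protocols

The exponent $1/k$ cannot be improved, even by a biased protocol.

**Theorem 3.** *Under (1), every perfectly private linear protocol with $n$ pads and error below $k/2$ satisfies $\binom{n+k}{k}\ge\Delta$. In particular, $n\ge k\Delta^{1/k}/50$.*

The proof, in Appendix B, uses an input at which a new output value first becomes possible. Privacy forces this change to occur at the same input for every mask, which produces a triangular matrix of order $\Delta$. Table I gives numerical values.

**TABLE I.** One-opening truncation for $\Delta=2^{16}$.

| Protocol | Hides $y$ | Error below | Variance at most | Pads | Bound of Theorem 3 |
|---|---|---|---|---|---|
| [3], with a TI | No | 1 | 1/4 | 2 | not applicable |
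| Lookup table, after [7] | Yes | 1 | 1/4 | ≥ 65,536 | 361 |
| DitherTrunc, $k=2$ | Yes | 1 | 1/4 | 1,023 | 361 |
| DitherTrunc, $k=4$ | Yes | 2 | 1/3 | 123 | 33 |
| DitherTrunc, $k=8$ | Yes | 4 | 2/3 | 51 | 11 |

### B. Arbitrary Keys and Local Computation

An FSS key hides the entire shared function. Our keys need only hide the mask and the one output that is used, so they may be correlated with the function as a whole. Over large fields, this freedom saves at most a constant factor.

**Theorem 4.** *Under (1), consider any perfectly private one-opening protocol with error below $k/2$. Let $\gamma$ be the smallest nonzero probability $\mu_x(y)$. Let $\nu$ be the least nonnegative integer with $\binom{\nu+k}{k}>\Delta/2$. Then $\nu\ge k\Delta^{1/k}/50$, and each worker's key takes at least $(p/C)^\nu$ values, where*

$$C=\min\{\Delta^{22}\gamma^{-4},\ C_0(\Delta)\}$$

*and $C_0(\Delta)$ depends only on $\Delta$.*

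Thus, for $p\ge C_0(\Delta)^2$, the optimal key size lies between $k\Delta^{1/k}/100$ and $4k\Delta^{1/k}$. For exact stochastic rounding we have $\gamma=1/\Delta$, so the optimum is $\Theta(\sqrt\Delta)$ once $p\ge\Delta^{52}$. We have not optimized these field sizes, which far exceed those used in practice. The proof is in Appendix C.

### C. Statistical Leakage

**Theorem 5.** *Assume (1) with $k=2$, and let $0<\varepsilon\le1/8$. Among linear protocols that perform exact stochastic rounding with leakage at most $\varepsilon$, the least number of pads is $\Theta(\sqrt{\min(\Delta,1/\varepsilon)})$, with absolute constants.*

For these protocols, any leakage below $1/\Delta$ costs as much as perfect privacy, up to a constant factor. The proof is in Appendix D.

## VII. Conclusion and Future Research

One opening suffices for unbiased truncation that hides both its input and its rounding. With error below $k/2$, the cost is $\Theta(k\Delta^{1/k})$ field elements per key for linear protocols, and for all one-opening protocols over sufficiently large fields. Our lower bounds do not cover further interaction or output sharings of higher degree. Three cases remain open: nonlinear protocols over small fields, statistical leakage for $k\ge3$, and protocols constrained only in variance.

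## Appendix A: Correctness Proof

*Proof of Lemma 1.* For an integer $Z$, the variable $\lfloor(Z+U_1)/\Delta\rfloor$ has mean $Z/\Delta$ and variance $\phi(1-\phi)$, where $\phi$ is the fractional part of $Z/\Delta$. Take $Z=x-o+U_2+\dots+U_{k-1}$, which has mean $x$. This proves unbiasedness, and gives variance at most $1/4$ for $k=2$.

For $k\ge3$, $\phi$ is uniform on the multiples of $1/\Delta$ in $[0,1)$. The total variance is then at most

$$\frac{1-\Delta^{-2}}6+(k-2)\frac{1-\Delta^{-2}}{12}+\frac1{4\Delta^2}\le\frac k{12}.$$

Finally, $-o-(\Delta-1)\le\Delta D_k(x)-x\le(k-1)(\Delta-1)-o$. Hence $|\Delta D_k(x)-x|\le k(\Delta-1)/2+1/2<k\Delta/2$. □

*Proof of Lemma 2.* Fix $c$. Using the values of $a$ and $\tau_i$ after stage $j$, set

$$\Phi_j=\lfloor c/\Delta_j\rfloor+a+\sum_{i\le j}\tau_i(c_i).$$

We claim that $\Phi_j$ has the law of $\lfloor(c+t+\sum_{i<k}U_i^{(j)})/\Delta_j\rfloor$, where the $U^{(j)}_i$ are independent and uniform on $\{0,\dots,\Delta_j-1\}$. For $j=0$, both equal $c+t$.

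Assume the claim for $j-1$, and let $u_1,\dots,u_{k-1}$ be the draws of stage $j$. Each $U_i^{(j-1)}+\Delta_{j-1}u_i$ is uniform on $\{0,\dots,\Delta_j-1\}$. By the identity for nested floors,

$$\Psi=\left\lfloor\frac{\Phi_{j-1}+u_1+\dots+u_{k-1}}{b_j}\right\rfloor$$

has the law claimed for $\Phi_j$.

Now condition on the earlier stages. Since $j-1\le k-1$, each bit $\tau_i(c_i)$ with $i<j$ can be paired with its own independent $u_i$. Applying (5) to every pair gives

$$\Psi\ \overset d=\ \left\lfloor\frac{\lfloor c/\Delta_{j-1}\rfloor+a+\sum_{i<k}u_i}{b_j}\right\rfloor+\sum_{i<j}\mathbf 1[u_i=0]\,\tau_i(c_i).$$

We have $\lfloor c/\Delta_{j-1}\rfloor=b_j\lfloor c/\Delta_j\rfloor+c_j$ and $a+\sum_{i<k}u_i=b_ja'+z$. The first term is therefore $\lfloor c/\Delta_j\rfloor+a'+\mathbf 1[c_j+z\ge b_j]$, and the right side is $\Phi_j$. The case $j=k$ is the lemma. □

*Proof of Theorem 1.* Fix $x$ and $r$, and let $c\in H_e$. Then $c+t_e=x$ as integers. By Lemma 2 with $t=t_e-o$, the value shared in (6) has the law of $D_k(x)$. Its magnitude is below $B/\Delta+k/2<p/2$, so it is represented correctly. Lemma 1 gives the bounds on its mean, error and variance. Finally, $b_j<2\Delta^{1/k}$ gives $n\le4k\Delta^{1/k}+3-2k\le 4k\Delta^{1/k}$. □

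## Appendix B: Lower Bound for Linear Protocols

We begin with two lemmas that are also used in Appendix C.

**Lemma 3.** *Suppose the error is below $k/2$. There are integers $x_0$ and $y_0$, with $0<x_0\le k\Delta$, such that:*

1) *on input $x_0$, an output $y\ge y_0$ has positive probability;*
2) *if $x_0-\Delta<x<x_0$, every output lies in $[y_0-k,y_0-1]$;*
3) *if $|x-x_0|<\Delta$, every output lies in $[y_0-k,y_0+k]$.*

*Proof.* Let $y_0-1$ be the largest possible output on inputs $x\le0$. Then $y_0-1<k/2$, whereas every output on input $k\Delta$ exceeds $k/2$. Let $x_0$ be the least input on which an output $y\ge y_0$ is possible. Then $0<x_0\le k\Delta$, and by (1) all the inputs in the statement lie in $I$.

The error bounds at $x_0$ and $x_0-1$ give

$$y_0<\frac{x_0}\Delta+\frac k2,\qquad \frac{x_0-1}\Delta-\frac k2<y_0-1.$$

If $|x-x_0|<\Delta$, every output therefore satisfies

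$$y_0-k-1<\frac{x_0}\Delta-1-\frac k2<y<\frac{x_0-1}\Delta+1+\frac k2<y_0+k.$$

This proves 3). Statement 2) then follows from the minimality of $x_0$. □

**Lemma 4.** *If $\binom{n+k}k>\Delta/2$, then $n\ge k\Delta^{1/k}/50$.*

*Proof.* Put $\theta=\frac32\Delta^{-1/k}\le\frac34$. Since $\binom{n+k}k\theta^k(1-\theta)^n\le1$,

$$\tfrac12(3/2)^k<(1-\theta)^{-n}\le e^{1.85\,\theta n}.$$

For $k\ge2$, the logarithm of the left side is at least $0.058k$. Rearranging gives the claim. □

Define $J=\{0,\dots,\Delta-1\}$ and

$$Q(y)=\frac1{k!}\prod_{i=1}^k(y-y_0+i).$$

The polynomial $Q$ vanishes at $y_0-k,\dots,y_0-1$. At $y_0,\dots,y_0+k$ it is a positive integer, and it is nonzero modulo $p$ because $p>2k$.

*Proof of Theorem 3.* Privacy for the inputs $0$ and $1$ shows that $(\omega,r)$ and $(\omega,r+1)$ have the same law. Hence $r$ is uniform and independent of $\omega$. Fix a possible value of $\omega$. For a fixed input, conditioning on $c$ is the same as conditioning on $r$. So, given $\omega$ and any $r$, the output on input $x$ has law $\mu_x$.

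For each $r\in J$ we can therefore choose a possible pad vector $\rho^{(r)}$, with mask $r$, whose output on input $x_0$ is at least $y_0$. For $j\in J$, let $y_{rj}$ be the value of (2) at $\rho^{(r)}$ and $c=x_0+j$. This is a possible output on input $x_0+j-r$.

By Lemma 3, $Q(y_{rj})=0$ for $j<r$, and $Q(y_{rr})\ne0$ in $\mathbb F_p$. Thus the matrix $(Q(y_{rj}))$ has rank $\Delta$. Each of its columns evaluates a polynomial of degree at most $k$ in $n$ variables at the points $\rho^{(r)}$. Its rank is therefore at most $\binom{n+k}k$. Lemma 4 completes the proof. □

## Appendix C: Lower Bound for Arbitrary Protocols

We prove Theorem 4 for worker 1, since the argument is the same for every worker. Lemma 4 gives the bound on $\nu$, and clearly $1\le\nu\le\Delta$.

**Reduction to two keys.** Let $\kappa=\kappa_1$ and $\chi=(\kappa_2,\dots,\kappa_{T+1})$. We consider only values of positive probability. The nonconstant coefficients of the opened polynomial are uniform, independent of the TI's randomness, and part of every view. We condition on their being zero. Interpolating the first $T+1$ output shares then gives functions $G$ and $H$ with

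$$y=G(\kappa,c)+H(\chi,c)\pmod p.$$

Both $\{1\}$ and $\{2,\dots,T+1\}$ are admissible coalitions. As in Appendix B, $r$ is uniform and independent of $\kappa$, and given $(\kappa,r)$ the output on input $x$ has law $\mu_x$. The same holds with $\chi$ in place of $\kappa$.

For a possible triple $(\kappa,\chi,r)$ with $r\in J$, let $g(\kappa,\chi)\in\mathbb Z^J$ list the outputs at the openings $x_0+j$, for $j\in J$. By Lemma 3, its entries lie in $[y_0-k,y_0+k]$.

Fix either key, draw $r$ uniformly from $J$, and draw the other key from its conditional law. Given $r$, the entry $g_j$ has law $\mu_{x_0+j-r}$. Hence the mean $\bar g$ of $g$ depends neither on which key was fixed nor on its value. Let $\Sigma_\kappa$ be the covariance matrix of $g$ when $\kappa$ is fixed. Vector norms below are Euclidean.

**Lemma 5.** *For every $\kappa$, the $\nu$th largest eigenvalue $\lambda$ of $\Sigma_\kappa$ is at least $\lambda_0=\gamma^4\Delta^{-14}$.*

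*Proof.* Fix $\kappa$. Let $\tilde g-\bar g$ be the projection of $g-\bar g$ onto the span of the top $\nu-1$ eigenvectors. Then $\mathbb E\|g-\tilde g\|^2\le\Delta\lambda$. Each $r\in J$ has probability $1/\Delta$, so

$$\mathbb E\big[\|g-\tilde g\|\ \big|\ r\big]\le\Delta\sqrt\lambda.$$

Define two real $\Delta\times\Delta$ matrices by

$$F_{rj}=\mathbb E[Q(g_j)\mid r],\qquad \tilde F_{rj}=\mathbb E\big[Q(\tilde g_j)\,\mathbf 1[\|g-\tilde g\|\le1]\ \big|\ r\big].$$

By Lemma 3, $F$ is triangular with diagonal entries at least $\gamma$. Thus $\det F\ge\gamma^\Delta$.

Each $Q(\tilde g_j)$ is a polynomial of degree at most $k$ in the $\nu-1$ projection coordinates, with coefficients that do not depend on $r$. Hence

$$\operatorname{rank}\tilde F\le\binom{\nu-1+k}k\le\frac\Delta2.$$

For real $y$ with $|y-y_0|\le k+1$, the $i$th factor of $Q$ has magnitude at most $k+1+i$. On this interval, $|Q|$ and $|Q'|$ are therefore at most $\binom{2k+1}k\le4^k\le\Delta^2$. Whether or not $\|g-\tilde g\|\le1$, it follows that

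$$\big|Q(g_j)-Q(\tilde g_j)\,\mathbf 1[\|g-\tilde g\|\le1]\big|\le\Delta^2\|g-\tilde g\|.$$

In operator norm, we get $\|F-\tilde F\|\le\Delta^4\sqrt\lambda$ and $\|F\|\le\Delta^3$. So the smaller half of the singular values of $F$ are at most $\Delta^4\sqrt\lambda$, and the others are at most $\Delta^3$. Therefore $\gamma^\Delta\le(\Delta^7\sqrt\lambda)^{\Delta/2}$, which gives the claim. □

**A random step between keys.** Starting from $\kappa$, draw $r$ uniformly from $J$, and draw $\chi$ given $(\kappa,r)$. Next draw a fresh uniform $r'\in J$, and draw $\kappa'$ given $(\chi,r')$. Put

$$\xi=g(\kappa',\chi)-g(\kappa,\chi).$$

The terms involving $H$ cancel, so

$$\xi_j\equiv G(\kappa',x_0+j)-G(\kappa,x_0+j)\pmod p. \tag{7}$$

We have $|\xi_j|\le2k$, and hence $\|\xi\|\le L:=2k\sqrt\Delta$. Given $(r,\chi)$, the vector $g(\kappa',\chi)$ has mean $\bar g$. It follows that $\mathbb E\xi=0$ and $\mathbb E[\xi\xi^\top]\succeq\Sigma_\kappa$. By Lemma 5, $\mathbb E[\xi\xi^\top]$ has orthonormal eigenvectors $e^\kappa_1,\dots,e^\kappa_\nu$ with eigenvalues at least $\lambda_0$.

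**Nearest keys.** Fix a key $\kappa^*$. Let $z(\kappa)\in\mathbb Z^J$ have entries $G(\kappa,x_0+j)-G(\kappa^*,x_0+j)$, represented in $(-p/2,p/2)$. If $\|z(\kappa)\|<p/4$, then (7) and $2k<p/4$ give $z(\kappa')=z(\kappa)+\xi$ over the integers.

Take $v\in\mathbb R^J$ with $\|v\|<p/8$, and choose $\kappa$ so that $z(\kappa)$ is nearest to $v$. Since $z(\kappa^*)=0$, we have $\|z(\kappa)\|\le2\|v\|<p/4$. Put $u=v-z(\kappa)$. Every possible step $\xi$ from $\kappa$ satisfies $\|u-\xi\|\ge\|u\|$, and so

$$\langle u,\xi\rangle\le L^2/2. \tag{8}$$

Since $\langle u,\xi\rangle$ has mean zero, $\mathbb E|\langle u,\xi\rangle|\le L^2$. For each $i\le\nu$,

$$\lambda_0\,|\langle u,e_i^\kappa\rangle|\le\big|\mathbb E[\langle u,\xi\rangle\langle\xi,e_i^\kappa\rangle]\big|\le L^3.$$

With $A=L^3/\lambda_0$, we have shown that every $v$ with $\|v\|<p/8$ satisfies, for some key $\kappa$,

$$|\langle v-z(\kappa),e^\kappa_i\rangle|\le A\qquad(i=1,\dots,\nu). \tag{9}$$

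**Counting.** Let $v$ have independent centered Gaussian entries with standard deviation $s=p/(12\sqrt\Delta)$. By Markov's inequality, $\|v\|<p/8$ with probability at least $1/2$. For a fixed key, the $\nu$ inner products in (9) are independent Gaussians with standard deviation $s$. So (9) has probability at most $(A/s)^\nu$. By a union bound, the number $M$ of keys satisfies

$$M\ge\frac12\left(\frac sA\right)^\nu\ge\left(\frac p{24\sqrt\Delta\,A}\right)^\nu. \tag{10}$$

Here $24\sqrt\Delta\,A=192k^3\Delta^{16}\gamma^{-4}\le\Delta^{22}\gamma^{-4}$, because $k^3\le\Delta^2$ and $192\le\Delta^4$.

**Removing $\gamma$.** Let $\mathcal X$ be the set of possible steps from $\kappa$. The vectors $u\in\operatorname{span}\mathcal X$ that satisfy (8) for all $\xi\in\mathcal X$ form a polyhedron. This polyhedron is bounded. Indeed, a recession direction has nonpositive inner product with every $\xi\in\mathcal X$. Since $\mathbb E\xi=0$, all these products vanish, so the direction is zero.

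For a given $\Delta$ there are only finitely many possible pairs $(k,\mathcal X)$. The radii of these polyhedra therefore have a common bound $A_0(\Delta)$. Each $e^\kappa_i$ lies in $\operatorname{span}\mathcal X$, and projecting $u$ onto this span preserves (8). Hence (9) and (10) also hold with $A=A_0(\Delta)$. Setting $C_0(\Delta)=24\sqrt\Delta\,A_0(\Delta)$ proves Theorem 4. □

## Appendix D: Statistical Leakage

We prove the two directions of Theorem 5.

**Lower bound.** Let $q$ be the largest power of two that is at most $\min(\Delta,1/(4\varepsilon))$, and let $s=\Delta/q$. Then $q\ge2$ and $q\ge\min(\Delta,1/\varepsilon)/8$.

Call $(\omega,c)$ *good* if it can occur together with $y=1$ on input $s$, and *bad* otherwise. Since $\mu_s(1)=1/q$, the leakage bound gives $\pi(\text{bad})\le\varepsilon q$. For $1\le j\le q$, the leakage bound on input $js$ then gives

$$\mathbf P\big((\omega,r+js)\text{ is bad}\big)\le\varepsilon q+\varepsilon\le1/2.$$

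So for some $(\omega,r)$, the pair $(\omega,r+js)$ is good for at least $q/2$ indices $j$.

For each such $j$, choose a pad vector that is possible with $\omega$, has mask $r+(j-1)s$, and gives output $1$ at the opening $r+js$. At an opening $r+j's$ with $1\le j'<j$, this pad vector corresponds to the input $(j'-j+1)s\in(-\Delta,0]$. Its output there is $-1$ or $0$.

Applying $y(y+1)$ entrywise thus gives a triangular matrix on the good indices, with diagonal entries $2$. As in Appendix B, $\binom{n+2}2\ge q/2$. Hence $n\ge\max(1,\sqrt q-2)\ge\sqrt q/3$.

**Upper bound.** If $\varepsilon\le1/\Delta$, use DitherTrunc with $k=2$. Otherwise, let $q\le\Delta$ be the least power of two that is at least $1/\varepsilon$, and let $s=\Delta/q$.

The TI draws $r$ and computes $t_0,t_1$ as in Section IV-A. It publishes an independent uniform $\omega\in\{0,\dots,s-1\}$. It runs $\mathrm{Tables}(\tilde t_e)$ with $k=2$ and with $q$ in place of $\Delta$, where

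$$\tilde t_e=-\lfloor(\omega-t_e)/s\rfloor.$$

The workers determine $e$ from $c$. They evaluate (6), again with $q$ in place of $\Delta$, at $\tilde c=\lfloor(c+\omega)/s\rfloor$. Since $c+t_e=x$,

$$\tilde x:=\tilde c+\tilde t_e=\left\lfloor\frac{x+((\omega-t_e)\bmod s)}s\right\rfloor.$$

Over the choice of $\omega$, this is an exact stochastic rounding of $x/s$. Thus $\tilde x/q$ has mean $x/\Delta$, lies in $[\lfloor x/\Delta\rfloor,\lceil x/\Delta\rceil]$, and is within $1/q$ of $x/\Delta$.

By Lemma 2, given $(\omega,c)$, the output is an exact stochastic rounding of $\tilde x/q$. Its unconditional law is therefore exact stochastic rounding of $x/\Delta$. Each conditional law is within total variation distance $1/q\le\varepsilon$ of that law. The pair $(\omega,c)$ is uniform for every $x$, so the leakage is at most $\varepsilon$. The protocol uses at most $8\sqrt q\le8\sqrt{2/\varepsilon}$ pads. □
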